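# Minimax estimators with zero risk on a prescribed set for the spherical uniform distribution under quadratic loss

Claude

*Autonomous unpublished manuscript*

Let $X$ be one observation, uniformly distributed on a $p$-dimensional ball of known radius $R$, whose center is to be estimated under sum of squared errors loss. We ask on which sets a minimax estimator can have risk zero. For a single point such an estimator exists if and only if $p\ge4$. For a set $S$ with mutual distances at least $2R$, let $\Lambda(S)$ be the norm of the matrix with zero diagonal and entries $|s-s'|^{2-p}$. When $p\ge4$, a minimax estimator with risk zero throughout $S$ exists if $R^{p-2}\Lambda(S)\le c$, and only if $R^{p-2}\Lambda(S)\le256$, where $c>0$ does not depend on $p$. In particular, for $p\ge4$, a lattice has this property for small $R$ exactly when its rank is at most $p-3$. For all sufficiently large $p$, so does every $2R$-separated set which lies in a subspace of codimension three or has diameter at most $(1.18)^pR$.

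## 1. Introduction

Let $B(\theta,R)$ be the open ball in $\mathbb R^p$ with center $\theta$ and known radius $R$, and let $X$ be uniformly distributed on it. The loss throughout is

$$L(\delta,\theta)=|\delta-\theta|^2. \tag{1.1}$$

The best invariant estimator $X$ is minimax (Kiefer [15]), with constant risk $pR^2/(p+2)$. Since the errors are bounded, an estimator can be correct with probability one at some values of $\theta$. We ask where this can happen without the loss of minimaxity.

**Definition 1.1.** A nonempty set $S\subset\mathbb R^p$ is *exact* if some minimax estimator has risk zero at every point of $S$. It is a *packing* if its points are at mutual distances at least $2R$.

An estimator has risk zero at $s$ exactly when it equals $s$ almost everywhere on $B(s,R)$. Every exact set is therefore a packing.

For the normal distribution, James and Stein [14] showed in 1961 that a minimax estimator can improve greatly on $X$ near one point when $p\ge3$. Berger [2] studied the choice of the region of improvement, and Bickel [4] the price of doing well at a point. George [13] constructed minimax estimators which shrink toward several targets, and Bhagwat, Strawderman and George [3] recently obtained proper Bayes versions. In the normal model, however, only a constant estimator can have risk zero anywhere.

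In 1978 Brandwein and Strawderman [6] proved that, for the ball and $p\ge4$, the estimator $(1-a/|X|^2)X$ is minimax for $0\le a\le2R^2(p-2)/(p+2)$, and that this bound is sharp. In their closing remarks they noted that $a=R^2$ is allowed when $p\ge6$, and that the positive-part estimator then has risk zero at the origin. Thus a point is exact when $p\ge6$. Many wider classes of minimax estimators have since been found; see [7] and the survey [8]. We know of no earlier result on exactness in lower dimensions or at more than one point.

We show that the critical dimension is four. In three dimensions $X$ is inadmissible, yet no point is exact. For larger sets the answer depends on

$$\Lambda(S)=\sup\sum_{s\ne s'}\frac{\alpha_s\alpha_{s'}}{|s-s'|^{p-2}}, \tag{1.2}$$

where the supremum is over finitely supported real families $(\alpha_s)_{s\in S}$ with $\sum\alpha_s^2=1$. Specifically, there is an absolute constant $c>0$ such that, for every $p\ge4$ and every packing $S$,

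$$R^{p-2}\Lambda(S)\le c\quad\Longrightarrow\quad S\text{ is exact}\quad\Longrightarrow\quad R^{p-2}\Lambda(S)\le256. \tag{1.3}$$

Because the constants are free of $p$, (1.3) determines the critical radius for a given set up to a factor $1+O(1/p)$, uniformly over sets.

Several of our tools are borrowed. The integration by parts is that of Berger [1] and Stein [17], and the superharmonic comparison in Lemma 5.1.1 adapts an argument of [7]. The link between risk and Dirichlet integrals is due to Brown [9], and Lemma 5.2.1 uses the Cauchy–Schwarz argument of Brown and Hwang [10]. Shrinking along the logarithmic gradient of a superharmonic function is Stein's idea [17]. Hardy inequalities with infinitely many poles were proved by Felli, Marchini and Terracini [12]; we need a version whose constant is free of the dimension.

The paper is arranged as follows. Section 2 treats one point, first for $p\ge4$ and then for $p\le3$. Section 3 proves (1.3) and applies it to lattices and packings. Section 4 contains remarks, and Section 5 is an appendix of integrals and auxiliary lemmas.

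## 2. Minimax estimators with zero risk at one point

By scaling we take $R=1$ in all proofs. Put $Z=X-\theta$, $\ell=1-|Z|^2$ and $B=B(0,1)$, and let $I_A$ be the indicator of $A$. Functions under an expectation are evaluated at $X$. The estimator $X-g(X)$ is minimax if and only if the difference in risks,

$$\Delta(g,\theta)=E_\theta[\,2Z'g-|g|^2\,],$$

is nonnegative for all $\theta$. We also write

$$t=|\theta|,\quad h=t/2,\quad b=(1-h^2)_+,\quad \psi(x)=\min(1,|x|^{-2}),\quad a_p=\frac{2(p-2)}{p+2}.$$

### 2.1. An explicit estimator for dimension $p\ge4$

For $0<a\le1$ let $g_a(x)=x$ on $B$ and $g_a(x)=ax/|x|^2$ elsewhere. The estimator $X-g_a(X)$ has risk zero at the origin. Allowing it to jump on the unit sphere lets us take $a<1$.

**Theorem 2.1.1.** *If $p\ge4$, the estimator*

$$\delta(X)=\Big(1-\frac{R^2}{2|X|^2}\Big)X\ \text{ when }|X|\ge R,\qquad \delta(X)=0\ \text{ when }|X|<R,$$

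*has risk zero at the origin and is minimax. Its risk is at most*

$$\frac{pR^2}{p+2}-\frac{R^4}{2000(R^2+|\theta|^2)}.$$

**Proof.** Write $\Delta=\Delta(g_{1/2},\theta)$ and $P=P_\theta(X\in B)$. Lemma 5.1.1 with $\varepsilon=0$ gives

$$\Delta=\tfrac{p-2}{2}E\ell\psi-\tfrac14E\psi-D\ \ge\ \tfrac12\big(a_p-\tfrac12\big)E\psi-D. \tag{2.1.1}$$

Here, since $2Z'X=|X|^2+|Z|^2-t^2$,

$$D=EI_B\big[\tfrac12(|X|^2+|Z|^2)+2h^2-\tfrac54\big]=EI_B\big[|X-\theta/2|^2+3h^2-\tfrac54\big]. \tag{2.1.2}$$

As $D=0$ for $h\ge1$, we may assume $h<1$ when bounding $D$.

*Case 1. $p\ge5$.* The density of $X$ is at most $1/\mathrm{vol}(B)$, so $E(1-|X|^2)_+\le E\ell$. Hence

$$E\max(1,|X|^2)\le t^2+E|Z|^2+E\ell=1+t^2,$$

and $E\psi\ge1/(1+t^2)$ by Jensen's inequality. By (2.1.2), $D\le(2h^2-\frac14)P$. Bounding $P$ by Lemma 5.1.2 in dimension five, we get

$$(1+t^2)D\le\frac52\cdot\frac{1+4h^2}{1+3h}\;b^3\big(h^2-\tfrac18\big)_+ .$$

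The function $b^3(h^2-\frac18)$ has its maximum $(21/32)^3(7/32)<.062$ at $h^2=11/32$. It is at most $(7/16)^4<.037$ for $h\ge\frac34$. The ratio $(1+4h^2)/(1+3h)$ is at most $1$ for $h\le\frac34$ and at most $\frac54$ for $h\le1$. Thus $(1+t^2)D\le.155$, and

$$(1+t^2)\Delta\ge\tfrac5{28}-.155>.02 .$$

*Case 2. $p=4$.* By (2.1.2) and Lemma 5.1.2,

$$D=\Big(4h^2-\frac7{12}\Big)P-\frac{16}{9\pi}hb^{5/2},\qquad P\le\frac{112\,b^{5/2}}{15\pi(5h+2)}.$$

So $D\le0$ when $4h^2\le7/12$, and otherwise

$$D\le\frac{16b^{5/2}}{9\pi}\cdot\frac{11.8h^2-2h-2.45}{5h+2}=\frac{16b^{5/2}}{9\pi}\Big(2.36h-1.344+\frac{.238}{5h+2}\Big).$$

The quadratic is negative on $[0,.54]$. On $[.54,1]$ the last factor is at most $2.36h-1.293$. Since $16/(9\pi)<.566$, we obtain

$$D\le d(h):=\tfrac43(h-.54)_+\,b^{5/2}. \tag{2.1.3}$$

Both $d(h)$ and $4h^2d(h)$ are log-concave on $(.54,1)$.

*Subcase 2.1. $t\le4/3$.* The logarithmic derivative of $d$ is positive at $2/3$, so $D\le d(2/3)<.0389$. At $t=4/3$ the number $J$ of Lemma 5.1.3 is less than $.15$. Since $E\psi$ is nonincreasing in $t$, we have $E\psi\ge\frac9{16}(.85)$. By (2.1.1),

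$$\Delta\ge\tfrac1{12}E\psi-D>.0398-.0389=.0009 .$$

*Subcase 2.2. $t\ge4/3$.* Now $b\le5/9$. The equality in (2.1.1) and Lemma 5.1.3 give

$$t^2(\Delta+D)\ge\tfrac1{12}+\big(\tfrac14-\tfrac49b\big)J\ge\tfrac1{12}.$$

At $h=.73$ the function $4h^2d(h)$ is less than $.0806$, and its logarithmic derivative lies in $(0,.19)$. At $h=.74$ that derivative is negative. Hence $t^2D\le.0806\,e^{.0019}<.081$, and $t^2\Delta>.002$.

In every case $\Delta\ge1/(2000(1+t^2))$. □

### 2.2. Nonexistence for $p\le3$

In three dimensions we exhibit a proper prior under which every estimator vanishing on $B$ has larger average risk than $X$.

**Theorem 2.2.1.** *If $p\le3$, no minimax estimator has risk zero at any point.*

**Proof.** Suppose that $X-g(X)$ is minimax and that $g(x)=x$ almost everywhere on $B$.

*Case 1. $p\le2$.* There are test functions equal to $1$ on $B(0,2)$ with arbitrarily small Dirichlet integral. Lemma 5.2.1 then gives $g=0$ almost everywhere on $B$, a contradiction.

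*Case 2. $p=3$.* Averaging over the orthogonal group preserves both hypotheses, because the loss is convex. So we may assume $g(x)=\gamma(|x|)x/|x|$.

Let $t>1$, $r=|X|$ and $u=r-t$. The density of $r$ is $3r(1-u^2)_+/(4t)$. Given $r$, the cosine of the angle between $X$ and $\theta$ is uniform on $[1-(1-u^2)/(2rt),\,1]$. Therefore

$$E\big[Z'X/r\mid r\big]=\mu_t(r):=u+\frac{1-u^2}{4r},$$

and

$$\frac{4t}3\Delta(g,\theta)=\frac{4t}3EI_B(|Z|^2-t^2)+\int_1^\infty r(1-u^2)_+\,(2\gamma\mu_t-\gamma^2)\,dr. \tag{2.2.1}$$

Take $t=t_k=\frac43+k$, multiply by $2^{-k}$, and sum over $k\ge0$. The sum must be nonnegative.

The first term of (2.2.1) vanishes for $k\ge1$. The set $B\cap B(\theta,1)$ is symmetric about $\theta/2$, so Lemma 5.1.2 gives

$$EI_B(|Z|^2-t^2)=\big(\tfrac35-2h^2\big)P-\tfrac35hb^2 .$$

For $k=0$ we have $h=2/3$ and $P=4/27$, and this equals $-202/1215$. Its contribution to the sum is $-3232/10935<-.2955$.

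We bound the sum of the integrals by maximizing over $\gamma(r)$ at each $r$. On $1\le r\le4/3$ only $k=0$ appears, and $-\frac16\le\mu_{t_0}\le\frac3{16}$ there. This range contributes at most

$$\Big(\frac3{16}\Big)^2\int_1^{4/3}r\,dr=\frac7{512}<.0137 .$$

At $r=t_k+u$ with $0\le u\le1$, only $k$ and $k+1$ appear. Together they give

$$2^{-k}r\big[2\gamma(A+C/r)-\gamma^2K\big]\le2^{-k}r(A+C/r)^2/K,$$

where

$$A=\tfrac32u^2(1-u),\qquad C=\tfrac14(1-u^2)^2+\tfrac18u^2(2-u)^2,\qquad K=1+u-\tfrac32u^2. \tag{2.2.2}$$

By Lemma 5.1.4 these ranges contribute less than $.2787$ in all. The total is less than $-.2955+.0137+.2787<0$, a contradiction. □

## 3. Minimax estimators with zero risk on a prescribed set

### 3.1. A necessary condition

**Theorem 3.1.1.** *If $p\ge4$ and $S$ is exact, then $S$ is a packing and $R^{p-2}\Lambda(S)\le256$.*

**Proof.** We have already seen that $S$ is a packing. Let $\sigma$ be the area of the unit sphere, so that $\int_B|x|^2dx=\sigma/(p+2)$. Let $\nu$ be the convolution of the uniform law on $B$ with the law whose density is proportional to $|x|^2I_B(x)$. Let $\nu_s$ be its translate by $s$.

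We have $g(x)=x-s$ on each of the disjoint balls $B(s,1)$. Lemma 5.2.1 therefore gives, for every test function $\phi$,

$$\sum_s\Big(\int\phi\,d\nu_s\Big)^2\le\sum_s\int\phi^2d\nu_s\le\frac{32}{\sigma(p+4)}\int|\nabla\phi|^2 .$$

By Lemma 5.2.2, the energy matrix $(e_{ss'})$ of any finite subset of $S$ has largest eigenvalue less than $32$. Moreover, $e_{ss'}=E\max(|s-s'|,|Y|)^{2-p}$, where $Y$ is a sum of four independent symmetric vectors of length at most $1$.

With probability at least $1/8$, each of the last three vectors has nonpositive inner product with the sum of its predecessors. In that event $|Y|\le2$. Hence $e_{ss'}\ge|s-s'|^{2-p}/8$ for $s\ne s'$. Since all entries are nonnegative, $\Lambda(S)\le256$. □

### 3.2. A sufficient condition

We truncate a one-point rule and place a copy at each point of $S$. Truncation creates a small excess risk, which we cancel with one further shrinkage term.

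Fix the constants

$$\eta=10^{-5},\qquad\lambda=10^{-6},\qquad M=10^{11},$$

and put $\varepsilon=p/M$ and $L=e^{M/p}$. Define

$$\chi(x)=\min\big(1,(1-\varepsilon\log|x|)_+\big),\qquad v(x)=|x|^{-2}I_{\{1<|x|<L\}}. \tag{3.2.1}$$

Let $G=\chi g_a$, with $a=\frac12$ for $p=4,5,6$ and $a=1$ for $p\ge7$. Then $G(x)=x$ on $B$, $|G|\le1$, and $G$ vanishes outside $B(0,L)$.

**Lemma 3.2.1.** *For $p\ge4$ and all $\theta$,*

$$\Delta(G,\theta)\ge\eta E|G|^2+\eta P_\theta(X\in B)-4\varepsilon E\ell v .$$

**Proof.** Since $\max(|G|^2,I_B)\le\chi^2\psi\le1$, it suffices to prove

$$\Delta(G,\theta)\ge2\eta E\chi^2\psi-4\varepsilon E\ell v .$$

Our choice of $a$ gives $a(a_p-a)\ge1/12$. So this follows from Lemma 5.1.1 whenever $D_a\le0$, which is the case if $a=1$ or $t\ge2$.

There remains $p\le6$ and $t<2$. Then $|X|<3$, and

$$|\Delta(G,\theta)-\Delta(g_{1/2},\theta)|\le4\varepsilon\log3<27/M .$$

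Theorem 2.1.1 gives $\Delta(G,\theta)\ge10^{-4}-27/M\ge2\eta$. □

We shall also use Blichfeldt's inequality [5]. If $s_1,\dots,s_n$ are at mutual distances at least $2$, then for every $x$,

$$\sum_i|x-s_i|^2\ge\frac1n\sum_{i<j}|s_i-s_j|^2\ge2(n-1). \tag{3.2.2}$$

**Theorem 3.2.1.** *There is an absolute constant $c>0$ such that, for every $p\ge4$, every packing with $R^{p-2}\Lambda(S)\le c$ is exact.*

**Proof.** Put $\tau=(L^2-1)^{1/2}$. Choose $p_0$ so that $\tau\le\eta/512$ whenever $p>p_0$, and let $c=(5/2)^{-p_0}e^{-M}$. Then $L^{p-2}\Lambda(S)\le1$.

If $p\le p_0$, the inequality $|s-s'|^{2-p}\le\Lambda(S)$ shows that the balls $B(s,5L/4)$ are disjoint. If $p>p_0$, then $(5L/4)^2<8/5$, and by (3.2.2) no point lies in five of them. In either case Lemma 5.2.3 applies to $V(x)=\sum_sv(x-s)$. Lemma 5.2.4, with $W=p^2V/208$, then supplies a vector field $F$ satisfying

$$\Delta(F,\theta)\ge\frac{p}{3328}E\ell V\quad\text{for all }\theta. \tag{3.2.3}$$

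Let $G_s(x)=G(x-s)$ and $U=\bigcup_sB(s,1)$. Define

$$\tilde g=\sum_sG_s+\lambda F,\qquad g(x)=\begin{cases}x-s,&x\in B(s,1),\ s\in S,\\ \tilde g(x),&x\notin U.\end{cases}$$

The estimator $X-g(X)$ has risk zero on $S$. We show that it is minimax.

If $G_s(x)$ and $G_{s'}(x)$ are both nonzero with $s\ne s'$, then $p>p_0$ and $2(x-s)'(x-s')\le2L^2-4<0$. Hence $|\sum G_s|^2\le\sum|G_s|^2$, and

$$|\tilde g|^2\le(1+\eta)\sum_s|G_s|^2+(1+\eta^{-1})\lambda^2|F|^2 .$$

Let $N(x)$ count the ordered pairs $s\ne s'$ with $x\in B(s,1)\cap B(s',L)$. Since $|Z|\le1$ and $|g|\le1$ on $U$, replacing $\tilde g$ by $g$ lowers $2Z'\tilde g-|\tilde g|^2$ by at most

$$4|\tilde g-g|\le4\lambda|F|I_U+4N\le\frac\eta2I_U+\frac{8\lambda^2}{\eta}|F|^2+4N .$$

Because $\lambda(1+9/\eta)\le1$, these bounds yield

$$\Delta(g,\theta)\ge\sum_s\big[\Delta(G_s,\theta)-\eta E|G_s|^2\big]+\lambda\Delta(F,\theta)-\frac\eta2P_\theta(X\in U)-4EN .$$

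Only finitely many terms of the sum are nonzero. Apply Lemma 3.2.1 and (3.2.3), and note that $\lambda p/3328\ge4\varepsilon$. We obtain

$$\Delta(g,\theta)\ge\frac\eta2P_\theta(X\in U)-4EN. \tag{3.2.4}$$

*Case 1. $p\le p_0$.* Here $N\equiv0$, so (3.2.4) is nonnegative.

*Case 2. $p>p_0$.* By the parallelogram law, $B(s,1)\cap B(s',L)$ lies in the ball of radius $\tau$ about $(s+s')/2$. Its probability is thus at most $\tau^p$. If it meets $B(\theta,1)$, then $s$ and $s'$ lie in $B(\theta,3)$, which by a comparison of volumes contains at most $4^p$ points of $S$. Hence $EN\le(16\tau)^p$.

If $EN=0$ we are done. Otherwise some such intersection meets $B(\theta,1)$, and for that pair

$$\tfrac12\big(|\theta-s|^2+|\theta-s'|^2\big)\le(1+\tau)^2+L^2\le\tfrac94 .$$

One of the two points is therefore within $3/2$ of $\theta$. So $U\cap B(\theta,1)$ contains a ball of radius $1/4$, and $P_\theta(X\in U)\ge4^{-p}$. It follows that

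$$EN\le(64\tau)^pP_\theta(X\in U)\le\frac\eta8P_\theta(X\in U),$$

and (3.2.4) is again nonnegative. □

### 3.3. Lattices and dense packings

**Theorem 3.3.1.** *Let $p\ge4$.*

(1) *A set $S$ is exact for some radius if and only if $\Lambda(S)<\infty$. It is then exact for all sufficiently small radii.*

(2) *Suppose $0<\Lambda(S)<\infty$, and let $d_S$ be the infimum of the distances between distinct points of $S$. The supremum $R^*$ of the radii for which $S$ is exact satisfies*

$$c^{1/(p-2)}\le\frac{R^*}{\min\big(d_S/2,\ \Lambda(S)^{-1/(p-2)}\big)}\le256^{1/(p-2)} .$$

(3) *A lattice of rank $k$ is exact for all sufficiently small radii if $k\le p-3$, and for no radius if $k\ge p-2$.*

(4) *There is an absolute constant $p_1$ such that, for $p\ge p_1$, a packing is exact whenever it lies in an affine subspace of dimension $p-3$ or has diameter at most $(1.18)^pR$.*

**Proof.** A finite $\Lambda(S)$ forces $d_S>0$. So (1) and (2) follow from Theorems 3.1.1 and 3.2.1.

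For any set, $\Lambda(S)$ is at most the supremum of the row sums of its matrix. For a lattice every row sum is $\sum_{s\ne0}|s|^{2-p}$. Taking $\alpha$ constant on large boxes in (1.2) shows that $\Lambda(S)$ equals this sum. It converges exactly when $k<p-2$, which proves (3).

For (4), regard $S$ as a subset of $\mathbb R^n$, with $n=p-3$ or $n=p$, and move any chosen point of $S$ to the origin. Let $w(x)=(1-|x|^2/2)_+$. By (3.2.2), $\sum_sw(x-s)\le1$.

The function $|x|^{2-p}$ is subharmonic on $\mathbb R^n\setminus\{0\}$. So for $s\ne0$, $|s|^{2-p}$ is at most the average of this function with weight $w(x-s)$. Summing over $s$ and using polar coordinates,

$$\sum_{s\ne0}|s|^{2-p}\le\frac{n(n+2)}{2^{n/2+1}}\int_{2-\sqrt2}^{\operatorname{diam}S+\sqrt2}r^{\,n-p+1}\,dr .$$

The integral is less than $2$ when $n=p-3$, and at most $(\operatorname{diam}S+\sqrt2)^2/2$ when $n=p$. Since $(1.18)^2<\sqrt2$, in both cases $\Lambda(S)$ is bounded by a function of $p$ which tends to zero. Theorem 3.2.1 completes the proof. □

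## 4. Remarks and conclusions

Theorem 3.3.1(4) applies, for example, to the points of $2R\mathbb Z^p$ in any ball of diameter $(1.18)^pR$. In high dimensions one estimator recovers each of these points without error and is nowhere worse than $X$, although the supports at neighboring points touch. By part (3), no estimator does this for the whole lattice.

The estimator for an exact set can always be chosen admissible. Given one such estimator $\delta$, consider those whose risk nowhere exceeds that of $\delta$. They form a closed convex set in $L^2$ of the marginal law of $X$ under a normal prior. The unique minimizer of the Bayes risk in this set is admissible, minimax, and of risk zero on $S$.

Our constant $c$ is extremely small and $p_1$ is correspondingly large; we have not found the best constants in (1.3). The estimator of Theorem 3.2.1 involves the solution of a differential equation and, unlike that of Theorem 2.1.1, is not given in closed form. We have treated only the uniform distribution. The corresponding question for other bounded spherically symmetric unimodal distributions is left open.

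## 5. Appendix

### 5.1. Risk identities and integral evaluations

Let $f$ be the uniform density on $B$ and $q(z)=(1-|z|^2)f(z)$. Since $\nabla q=-2zf$, integration by parts gives

$$2EZ'g=E\ell\operatorname{div}g,\qquad4E\ell Z'g=E\ell^2\operatorname{div}g. \tag{5.1.1}$$

These identities hold for locally bounded $g$ whose distributional divergence is a locally finite measure, the right sides being read as integrals against that measure.

**Lemma 5.1.1.** *Let $p\ge4$, $0<a\le1$ and $\varepsilon\ge0$. Define $\chi$ and $v$ by (3.2.1) with $L=e^{1/\varepsilon}$, where $\chi\equiv1$ if $\varepsilon=0$. Put*

$$D_a=EI_B\big[|X|^2-a^2-2a\ell-2(1-a)Z'X\big].$$

*Then*

$$\begin{aligned}\Delta(\chi g_a,\theta)&=a(p-2)E\ell\chi\psi-a^2E\chi^2\psi-a\varepsilon E\ell v-D_a\\&\ge a(a_p-a)E\chi^2\psi-4\varepsilon E\ell v-D_a .\end{aligned}$$

**Proof.** The equality follows from (5.1.1) and the relations

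$$\chi g_a=a\chi\psi x+(1-a)xI_B,\qquad|\chi g_a|^2=a^2\chi^2\psi+(|x|^2-a^2)I_B,$$

$$\operatorname{div}(\chi\psi x)=(p-2)\chi\psi+2I_B-\varepsilon v .$$

Next apply (5.1.1) to $(x-\theta)\chi^2\psi$. This gives

$$2E\chi^2\psi=(p+2)E\ell\chi^2\psi+E\ell\psi Z'\nabla\chi^2+E\ell\chi^2Z'\nabla\psi .$$

We have $|\psi\nabla\chi^2|\le2\varepsilon v$. Since $\psi$ is superharmonic for $p\ge4$, we also have $\operatorname{div}(\chi^2\nabla\psi)\le|\nabla\chi^2||\nabla\psi|\le4\varepsilon v$. By the second identity in (5.1.1), the last expectation is therefore at most $\varepsilon E\ell v$. As $\chi^2\le\chi$,

$$2E\chi^2\psi\le(p+2)E\ell\chi\psi+3\varepsilon E\ell v,$$

which gives the stated inequality. □

**Lemma 5.1.2.** *Let $c_p(1-u^2)^{(p-1)/2}$ be the density of the coordinate $Z_1$, so that $c_3=3/4$, $c_4=8/(3\pi)$ and $c_5=15/16$. For $0\le h<1$, the probability $P=P_\theta(X\in B)$ equals $\Pr(|Z_1|>h)$ and is nonincreasing in $p$. Moreover,*

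$$EI_B|X-\theta/2|^2=\Big(h^2+\frac p{p+2}\Big)P-\frac{4c_phb^{(p+1)/2}}{p+2},\qquad P\le\frac{2c_p(p+3)\,b^{(p+1)/2}}{(p+1)(2+(p+1)h)} .$$

**Proof.** The set $B\cap B(\theta,1)$ consists of two caps, each congruent to $\{z\in B:z_1>h\}$. This gives $P$. Monotonicity in $p$ follows from the monotone likelihood ratio of the densities of $|Z_1|$.

On the section $z_1=u$ of a cap, the mean of $|x-\theta/2|^2$ is $1+h^2-2hu-2(1-u^2)/(p+1)$. Integrate this, using

$$\int_h^1u(1-u^2)^{(p-1)/2}du=\frac{b^{(p+1)/2}}{p+1},$$

$$(p+2)\int_h^1(1-u^2)^{(p+1)/2}du=(p+1)\int_h^1(1-u^2)^{(p-1)/2}du-hb^{(p+1)/2}.$$

The first of these also shows that $P\cdot E[Z_1\mid Z_1>h]=2c_pb^{(p+1)/2}/(p+1)$. Deleting the increasing factor $(1+u)^{(p-1)/2}$ from the conditional density lowers its mean to $h+2(1-h)/(p+3)$. This gives the bound on $P$. □

**Lemma 5.1.3.** *If $p=4$, then $E\psi$ is nonincreasing in $t$. For $t>0$,*

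$$t^2E\psi=1-J,\qquad t^2E\ell\psi\ge\frac13-\frac49bJ,\qquad\text{where}\quad0\le J\le\frac{256\,b^{7/2}}{105\pi h}.$$

**Proof.** Let $Y$ be uniform on the unit sphere and independent of $Z$. By Newton's theorem $\psi(x)=E|x-Y|^{-2}$. Given $|Z|$ and $|Z-Y|$, the direction of $Z-Y$ is uniform. A second use of Newton's theorem gives

$$E\ell^j\psi=E\ell^j\min(t^{-2},|Z-Y|^{-2}),\qquad j=0,1 .$$

This proves monotonicity. Since $E\ell=1/3$, it also proves the lemma for $h\ge1$, with $J=0$.

Let $h<1$. Write $Z=Y-2ue$ with $u>0$ and $|e|=1$, and put $w=e'Y$. Then $\ell=4u(w-u)\le2(w^2-u^2)$. The pair $(u,w)$ has density $(128/\pi)u^3(1-w^2)^{1/2}$ on $0<u<w<1$. Integrating first over $u$, we find

$$E(1-h^2/u^2)_+=J_2,\qquad E\ell(1-h^2/u^2)_+\le\tfrac23J_3,$$

where, with the substitution $w^2=h^2+by$,

$$J_k=\frac{32}\pi\int_h^1(w^2-h^2)^k(1-w^2)^{1/2}dw=\frac{16}\pi b^{k+3/2}\int_0^1y^k(1-y)^{1/2}\frac{dy}{w}.$$

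Take $J=J_2$. Its bound follows from $w\ge h$ and $\int_0^1y^2(1-y)^{1/2}dy=16/105$. Finally, $1/w$ decreases in $y$ and the Beta$(3,3/2)$ law has mean $2/3$. Hence $J_3\le\frac23bJ_2$. □

**Lemma 5.1.4.** *With $A,C,K$ as in (2.2.2) and $r_k=\frac43+k+u$,*

$$\sum_{k\ge0}2^{-k}\int_0^1\frac{r_k(A+C/r_k)^2}{K}\,du<.2787 .$$

**Proof.** Put $\zeta(u)=\sum_k2^{-k}/r_k$. The sum equals

$$\int_0^1\frac{2(7/3+u)A^2}{K}\,du+\int_0^1\frac{4AC}{K}\,du+\int_0^1\frac{\zeta C^2}{K}\,du .$$

We have $K=\frac76(1-y)$ with $y=(3u-1)^2/7\le4/7$. Hence $1/K\le\frac67(1+y+\frac73y^2)$, and the first integral is at most

$$\frac9{49}\int_0^1\Big(\frac73+u\Big)u^4(1-u)^2\big(25-30u+81u^2-108u^3+81u^4\big)du=.13408\ldots<.1341 .$$

Next, $4C=K-u(1-u)(1-\frac12u+\frac32u^2)$ and $K\le7/6$. So the second integral is at most

$$\frac18-\frac97\int_0^1u^3(1-u)^2\Big(1-\frac u2+\frac32u^2\Big)du=\frac{11}{112}<.0983 .$$

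Finally, $\zeta(0)\le\frac34+\frac3{14}+\frac3{40}+\frac3{52}<1.1$, and $\zeta(1)=2\zeta(0)-\frac32<.7$. By convexity $\zeta(u)\le1.1-.4u$. Also $C/K\le\frac14$, $\int_0^1C\,du=\frac15$ and $\int_0^1uC\,du=\frac7{80}$. So the third integral is at most $\frac14(.22-.035)<.0463$. □

### 5.2. Auxiliary lemmas

A test function is a smooth function of compact support on $\mathbb R^p$. As before, $\sigma$ is the area of the unit sphere.

**Lemma 5.2.1.** *If $p\ge1$ and $X-g(X)$ is minimax, then for every test function $\phi$,*

$$\int|g|^2\,(f*\phi^2)\le\frac{32}{(p+2)(p+4)}\int|\nabla\phi|^2 .$$

**Proof.** Minimaxity implies $E_\theta|g|^2\le4$, so the left side is finite. Integrating $\Delta(g,\theta)\ge0$ against $\phi^2(\theta)\,d\theta$ gives

$$\int|g|^2(f*\phi^2)\le-2\int g'\,\big[q*(\phi\nabla\phi)\big].$$

By the Cauchy–Schwarz inequality, $|q*(\phi\nabla\phi)|^2\le(f*\phi^2)\big((q^2/f)*|\nabla\phi|^2\big)$, where $q^2/f=0$ off $B$. A second application bounds the left side by $4E\ell^2\int|\nabla\phi|^2$. Finally, $E\ell^2=8/((p+2)(p+4))$. □

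**Lemma 5.2.2.** *Let $p\ge3$, and let $\nu$ be a rotation invariant probability measure with compact support and bounded Newtonian potential. Let $\nu_s$ be its translates by the points of a finite set, and put $e_{ss'}=\iint|x-y|^{2-p}d\nu_s(x)\,d\nu_{s'}(y)$. The least $\kappa$ for which*

$$\sum_s\Big(\int\phi\,d\nu_s\Big)^2\le\frac{\kappa}{(p-2)\sigma}\int|\nabla\phi|^2$$

*holds for all test functions is the largest eigenvalue of $(e_{ss'})$. Moreover, $e_{ss'}=E\max(|s-s'|,|Y|)^{2-p}$, where $Y$ has law $\nu*\nu$.*

**Proof.** Complete the test functions in the norm $(\int|\nabla\phi|^2)^{1/2}$. In this Hilbert space the functional $\phi\mapsto\int\phi\,d\nu_s$ is represented by the potential $|x|^{2-p}*\nu_s/((p-2)\sigma)$. These potentials have Gram matrix $(e_{ss'})/((p-2)\sigma)$, which proves the first statement. The second is Newton's theorem, applied conditionally on $|Y|$. □

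**Lemma 5.2.3.** *Let $p\ge4$, $L>1$ and $T=5L/4$. Suppose that $L^{p-2}\Lambda(S)\le1$ and that no point lies in more than four of the balls $B(s,T)$, $s\in S$. Then, with $V(x)=\sum_sv(x-s)$, every test function satisfies*

$$\frac{p^2}{208}\int V\phi^2\le\int|\nabla\phi|^2 .$$

**Proof.** Put $m=(p-2)/2$. For a unit vector $\omega$ write $\phi(s+r\omega)=\xi(r)+\phi(s+T\omega)$, so that $\xi(T)=0$. Hardy's inequality on the ray states that $m^2\int_0^T\xi^2r^{p-3}dr\le\int_0^T(d\xi/dr)^2r^{p-1}dr$. Integrating over $\omega$ with respect to surface measure,

$$m^2\int_{B(s,L)}\frac{\phi^2}{|x-s|^2}\le2\int_{B(s,T)}|\nabla\phi|^2+mL^{p-2}\int\phi(s+T\omega)^2d\omega .$$

Let $\bar\phi_s$ be the mean of $\phi$ on the sphere of radius $T$ about $s$. Expand the boundary values in spherical harmonics, and recall that the harmonic extension has the least Dirichlet integral. This gives

$$\int\phi(s+T\omega)^2d\omega\le\sigma\bar\phi_s^{\,2}+T^{2-p}\int_{B(s,T)}|\nabla\phi|^2 .$$

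Since $m(4/5)^{2m}<1$, summing over $s$ yields

$$m^2\int V\phi^2\le12\int|\nabla\phi|^2+m\sigma L^{p-2}\sum_s\bar\phi_s^{\,2}.$$

Apply Lemma 5.2.2 with $\nu$ uniform on the sphere of radius $T$. Then $e_{ss}=T^{2-p}$, and $e_{ss'}\le|s-s'|^{2-p}$ for $s\ne s'$. So $\kappa\le T^{2-p}+\Lambda(S)\le2L^{2-p}$, and the last term above is at most $\int|\nabla\phi|^2$. As $m\ge p/4$, we have $m^2/13\ge p^2/208$. □

The weight $\ell$ in (5.1.1) vanishes at the boundary of the support. For this reason a pointwise inequality $\operatorname{div}H\ge|H|^2$ does not give a risk bound directly, as it does in the normal case. The last lemma overcomes this by averaging translates of $H$.

**Lemma 5.2.4.** *Let $p\ge3$. Let $W\ge0$ be bounded and measurable, with $\int W\phi^2\le\int|\nabla\phi|^2$ for all test functions. Then there is a locally square integrable vector field $F$ such that*

$$\Delta(F,\theta)\ge\frac1{16p}E\ell W\quad\text{for all }\theta .$$

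**Proof.** By the Allegretto–Piepenbrink theorem ([16], Theorem C.8.1; [11], Theorem 2.12), the hypothesis implies that $-\nabla^2u=Wu$ has a nonzero nonnegative solution on $\mathbb R^p$. As $W$ is bounded, $u$ is continuously differentiable, and it is strictly positive by Harnack's inequality. The field $H=-\nabla u/u$ satisfies

$$\operatorname{div}H=|H|^2+W .$$

Testing this against $\phi^2$ gives $\int|H|^2\phi^2\le4\int|\nabla\phi|^2$. So the integrals of $|H|^2$ over unit balls are uniformly bounded, which justifies the convolutions below. By (5.1.1),

$$\Delta\Big(\frac H{8p},\,\cdot\,\Big)=\frac1{8p}\,q*(|H|^2+W)-\frac1{64p^2}\,f*|H|^2. \tag{5.2.1}$$

Let $\xi$ have the normal law $\Gamma$ with mean zero and covariance $p^{-2}I$. Let $z=re$ with $|e|=1$ and $0\le r\le1$. Restricting the expectation to the event $e'\xi<0$, we have

$$E(1-|z+\xi|^2)_+\ge\frac{1-r^2}2+\frac{2r}{p\sqrt{2\pi}}-\frac1{2p}\ge\frac1{4p}.$$

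The last inequality holds at $r=0$ and $r=1$, and hence in between by concavity. Thus $f\le4p\,q*\Gamma$.

As in Rubio de Francia's iteration for weights, form the probability measure

$$k=\sum_{n\ge0}2^{-n-1}\Gamma^{*n}.$$

It has mass $\frac12$ at the origin and satisfies $\Gamma*k\le2k$. Therefore

$$f*k\le8p\,q*k. \tag{5.2.2}$$

Put $F=k*H/(8p)$. By Jensen's inequality, $\Delta(F,\cdot)$ is at least the convolution of (5.2.1) with $k$. By (5.2.2), the two terms containing $|H|^2$ have a nonnegative sum. Hence

$$\Delta(F,\cdot)\ge\frac{q*k*W}{8p}\ge\frac{q*W}{16p},$$

and $(q*W)(\theta)=E_\theta\ell W$. □
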